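# A CONVERGENCE CONDITION FOR THE INERTIAL DOUBLE PROJECTION ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS, EXACT FOR INERTIA UP TO ONE HALF

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Suantai, Kesornprom, and Cholamjiak for their inertial double projection algorithm assumes summable inertial parameters $\theta_n$ and a relaxation parameter $t<2$. After adding a stopping rule to the line search, we prove weak convergence on every consistent split feasibility problem when $0\le\theta_n\le\theta$, $0<\theta<1$, and $t(1-\theta+2\theta^2)\le 2\lambda(1-\theta)^2$, where $\lambda>1$ is the line search constant. For constant inertia $\theta\in(0,1/2]$, this condition is also necessary for convergence on all consistent problems in Hilbert spaces. For $\theta\in(1/2,1)$, it remains necessary if $t>1-\theta$ and the backtracking factor is close enough to one. With $\lambda$ replaced by $1$, the condition gives weak convergence to a constrained least squares solution of an inconsistent problem, provided one exists.

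**Keywords.** Double projection method; Inertial threshold; Line search; Split feasibility problem; Weak convergence.

## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $\Gamma=\{x\in C:Ax\in Q\}$. It is called consistent if $\Gamma\neq\emptyset$. Write $F=A^*(I-P_Q)A$.

In 2002, Byrne [2] proposed the CQ iteration $x_{n+1}=P_C(x_n-\beta F(x_n))$, whose stepsize requires a bound on $\|A\|$. Dang, Sun, and Zhang [3] avoided this requirement by a double projection method with a line search.

In 2023, Suantai, Kesornprom, and Cholamjiak [4] added an inertial term, an idea going back to Polyak [5]. Their iteration is

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\beta_nF(w_n)),$$

$$x_{n+1}=P_C\Big(w_n-t\,\frac{\langle F(y_n),w_n-y_n\rangle}{\|F(y_n)\|^2}F(y_n)\Big),$$

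where $\beta_n$ is the first of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ for which

$$\langle F(w_n),w_n-y_n\rangle\ge\lambda\langle F(w_n)-F(y_n),w_n-y_n\rangle .$$

Their main theorem asserts weak convergence when $\Gamma\ne\emptyset$, $0<t<2$, and $\sum\theta_n<\infty$. In particular, it admits no positive constant inertia.

Nonsummable inertia is known to be admissible in other methods. Alvarez and Attouch [6] obtained the bound $1/3$ for the proximal point algorithm. For its relaxed version, Attouch and Cabot [7] allow constant inertia $\theta$ when the relaxation parameter is below

$$T(\theta)=\frac{2(1-\theta)^2}{1-\theta+2\theta^2}.$$

Related conditions for Krasnoselskii–Mann iterations appear in [8], and Cortild and Peypouquet [9] examined the tightness of such conditions using planar rotations. Rotations say nothing directly about the SFP, where $F$ is a gradient and the line search dictates the steps. For the SFP itself, there are alternated inertial [10] and inertial triple projection [11] methods. For gradient methods with a fixed stepsize tied to the Lipschitz constant, even Nesterov's parameters $\theta_n\to1$ give convergent iterates [12, 13].

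In this paper, we ask how much inertia the double projection algorithm tolerates. We prove that

$$t\le\lambda\,T(\theta)$$

suffices for consistent problems when $0\le\theta_n\le\theta$ and $0<\theta<1$ (Theorem 3.1). We then construct consistent problems with unbounded iterates when this inequality fails (Theorem 4.1). The construction needs a side condition, which holds automatically for $\theta\le1/2$.

Our energy function is adapted from [7]. The additional points in the convergence proof are that the line search gains the factor $\lambda$, that the last projection costs nothing, and that equality is allowed. The divergent example borrows from Hundal [14] the idea of following a curve on the unit sphere with rapidly decreasing weights. Translation invariant curves are used in this way by Bauschke and Tung [15].

## 2. Preliminaries

Put $d(x)=\operatorname{dist}(Ax,Q)$ and $S=\operatorname{argmin}_Cd$. Thus $S=\Gamma$ for a consistent problem. We shall use the identity

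$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2,\qquad\alpha\in\mathbb R.\tag{2.1}$$

Since $2/T(\theta)=1+\theta(1+\theta)/(1-\theta)^2$, the function $T$ decreases continuously from $2$ to $0$ on $[0,1]$.

**Lemma 2.1.** [16] *The projection $P_C$ is monotone and nonexpansive. For $x\in H_1$ and $z\in C$,*

$$\langle x-P_Cx,z-P_Cx\rangle\le0,\qquad\|P_Cx-z\|^2\le\|x-z\|^2-\|x-P_Cx\|^2.$$

**Lemma 2.2.** [16] *The functions $d$ and $\frac12d^2$ are convex, and $F=\nabla(\frac12d^2)$ is monotone and $\|A\|^2$-Lipschitz. If $z\in\Gamma$, then $\langle F(y),y-z\rangle\ge d(y)^2$ for all $y$. If $\beta>0$ and $\beta\|A\|^2\le2$, then $P_C(I-\beta F)$ is nonexpansive and its fixed point set is $S$.*

**Lemma 2.3.** [16] *Let $U:H_1\to H_1$ be nonexpansive and have a fixed point. If $x_n-Ux_n\to0$ and $\|x_n-z\|$ converges for every fixed point $z$, then $\{x_n\}$ converges weakly to a fixed point of $U$.*

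**Lemma 2.4.** *There is a $C^2$ curve $u:\mathbb R\to L^2(\mathbb R)$ with $\|u\|=\|u'\|=1$, $u''$ bounded, and $\langle u(s),u(s')\rangle=\kappa(s-s')$. The function $\kappa$ is even, nonnegative, compactly supported, and nonincreasing on $[0,\infty)$, and*

$$\kappa(s+h)\kappa(s')\le\kappa(s'+h)\kappa(s)\qquad(0\le s'\le s,\ h\ge0).\tag{2.2}$$

*Proof.* Multiply and dilate the function $\xi\mapsto\max\{1-\xi^2,0\}^3$ to obtain $\psi$ with $\|\psi\|_2=\|\psi'\|_2=1$. Put $u(s)=\psi(\cdot-s)$, so that $\kappa=\psi*\psi$. A convolution of integrable log-concave functions is log-concave [17]. This gives (2.2) and, as $\kappa$ is even, the monotonicity. □

## 3. The Double Projection Algorithm

The line search in [4] need not terminate when $w_n\notin C$. For example, take $H_1=H_2=\mathbb R$, $A=I$, $C=[0,\infty)$, $Q=\{0\}$, $\gamma=1/2$, $\lambda=2$, $t=3/2$, $x_0=x_1=1$, and $\theta_2=1/2$. Then $x_2=1/4$ and $w_2=-1/8$, and every trial requires $w_2^2\ge2w_2^2$. Inequality (3.5) of [4] also needs $w_n\in C$. We therefore allow the search to be abandoned.

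**Algorithm 3.1.** Fix $x_0,x_1\in H_1$, $\gamma>0$, $\ell\in(0,1)$, $\lambda>1$, $t>0$, numbers $\theta_n\ge0$, and positive integers $M_n\to\infty$. At step $n$, put

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad y_n(\beta)=P_C(w_n-\beta F(w_n)).$$

Try $\beta=\gamma\ell^m$ for $m=0,1,\dots$ until

$$\langle F(w_n),w_n-y_n(\beta)\rangle\ge\lambda\langle F(w_n)-F(y_n(\beta)),w_n-y_n(\beta)\rangle.\tag{3.1}$$

If $w_n\notin C$, stop trying after $m=M_n$. If a value $\beta_n$ is accepted, write $y_n=y_n(\beta_n)$ and $G_n=\langle F(y_n),w_n-y_n\rangle$. Set

$$p_n=\frac{tG_n}{\|F(y_n)\|^2}F(y_n),\qquad x_{n+1}=P_C(w_n-p_n),$$

where $p_n=0$ if no value is accepted or if $F(y_n)=0$.

If $w_n\in C$, Lemma 2.1 shows that the left side of (3.1) is at least $\|w_n-y_n(\beta)\|^2/\beta$. The test then holds once $\lambda\|A\|^2\beta\le1$, so the algorithm is well defined. Every well-defined run of the method of [4] is a run of Algorithm 3.1 with sufficiently large $M_n$.

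In the rest of this section, assume $S\ne\emptyset$ and put

$$\Lambda=\lambda\ \text{ if }\Gamma\ne\emptyset,\qquad\Lambda=1\ \text{ if }\Gamma=\emptyset.$$

**Lemma 3.1.** *For every $z\in S$ and $n\ge1$, we have $\langle p_n,w_n-z\rangle\ge(\Lambda/t)\|p_n\|^2$.*

*Proof.* At an accepted step, (3.1) and the monotonicity of $F$ give

$$0\le\langle F(w_n),w_n-y_n\rangle\le\frac{\lambda}{\lambda-1}G_n.\tag{3.2}$$

We may assume $p_n\neq0$, so $G_n>0$. Dropping the index, it suffices to prove

$$\langle F(y),y-z\rangle\ge(\Lambda-1)G.$$

For $\Lambda=1$, this follows from convexity, because $y\in C$ and $z\in S$.

Let $\Gamma\ne\emptyset$. Since $\langle F(w),w-y\rangle\ge G>0$, both $d(w)$ and $d(y)$ are positive. At these points $d$ has gradient $F/d$. Its convexity and (3.2) yield

$$\frac{G}{d(y)}\le d(w)-d(y)\le\frac{\langle F(w),w-y\rangle}{d(w)}\le\frac{\lambda}{\lambda-1}\,\frac{G}{d(w)}.$$

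Comparing the two ends gives $d(w)\le\frac{\lambda}{\lambda-1}d(y)$. The first inequality then gives $(\lambda-1)G\le d(y)^2$, and Lemma 2.2 finishes the proof. □

**Theorem 3.1.** *Let $S\neq\emptyset$ and $0<\theta<1$. Suppose that $\theta_n\le\theta$ for all large $n$ and that*

$$t\le\Lambda\,T(\theta).\tag{3.3}$$

*Then the sequence generated by Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* After discarding finitely many terms, we may assume that $x_n\in C$ and $\theta_n\le\theta$ for all $n$. Fix $z\in S$ and write

$$\Delta_n=x_n-x_{n-1},\qquad\phi_n=\|x_n-z\|^2,\qquad\omega=\frac{\theta(1+\theta)}{1-\theta},$$

$$\nu_n=w_n-p_n-x_{n+1},\qquad\zeta_n=\frac{\theta_n}{\theta}\Delta_n+\frac{p_n}{1-\theta}.$$

Condition (3.3) says that $2\Lambda/t-1\ge\omega/(1-\theta)$. By Lemmas 2.1 and 3.1,

$$\phi_{n+1}\le\|w_n-z\|^2-\frac{\omega}{1-\theta}\|p_n\|^2-\|\nu_n\|^2.$$

Expanding $\|w_n-z\|^2$ by (2.1), we get

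$$\phi_{n+1}-\phi_n-\theta_n(\phi_n-\phi_{n-1})\le\theta_n(1+\theta_n)\|\Delta_n\|^2-\frac{\omega}{1-\theta}\|p_n\|^2-\|\nu_n\|^2.\tag{3.4}$$

Since $x_n=P_Cx_n$, we also have $\|\Delta_{n+1}\|\le\|\theta_n\Delta_n-p_n\|$. Hence (2.1) with $\alpha=\theta$, together with $\theta_n^2/\theta\le\theta_n$, gives

$$\|\Delta_{n+1}\|^2-\theta_n\|\Delta_n\|^2\le\frac{\|p_n\|^2}{1-\theta}-\theta(1-\theta)\|\zeta_n\|^2.\tag{3.5}$$

Let $\tau_n=1+\sum_{k\ge1}\theta_{n+1}\cdots\theta_{n+k}$. Then $1\le\tau_n\le1/(1-\theta)$ and $\tau_{n-1}=1+\theta_n\tau_n$. Define

$$\begin{aligned}E_n&=\phi_n+(\tau_{n-1}-1)(\phi_n-\phi_{n-1})+\omega\tau_{n-1}\|\Delta_n\|^2\\&=\|x_n+(\tau_{n-1}-1)\Delta_n-z\|^2+\tau_{n-1}(\omega+1-\tau_{n-1})\|\Delta_n\|^2.\end{aligned}$$

The last coefficient is at least $\theta^2/(1-\theta)>0$. The recursion for $\tau_n$ gives

$$\begin{aligned}E_{n+1}-E_n={}&\tau_n\big[\phi_{n+1}-\phi_n-\theta_n(\phi_n-\phi_{n-1})\big]\\&+\omega\tau_n\big[\|\Delta_{n+1}\|^2-\theta_n\|\Delta_n\|^2\big]-\omega\|\Delta_n\|^2.\end{aligned}$$

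When (3.4) and (3.5) are inserted, the terms in $\|p_n\|^2$ cancel. As $\omega-\tau_n\theta_n(1+\theta_n)\ge\theta-\theta_n$, we obtain

$$E_{n+1}\le E_n-(\theta-\theta_n)\|\Delta_n\|^2-\|\nu_n\|^2-\omega\theta(1-\theta)\|\zeta_n\|^2.$$

Thus $E_n$ converges, $\{x_n\}$ is bounded, and the three subtracted terms tend to zero. It follows that

$$\Delta_{n+1}-\Delta_n=-\Big(1-\frac{\theta_n}{\theta}\Big)\Delta_n-(1-\theta)\zeta_n-\nu_n\to0.$$

For each fixed $k$, this implies $x_{n+k}-x_n-k\Delta_n\to0$, so $\limsup\|\Delta_n\|\le2\sup\|x_n\|/k$. Therefore $\Delta_n\to0$. Consequently $w_n-x_n\to0$ and $p_n\to0$, and $\phi_n$ converges.

It remains to control the residual. Fix $\bar\beta=\gamma\ell^{\bar m}$ with $\lambda\|A\|^2\bar\beta\le1/2$. Put $\bar y_n=y_n(\bar\beta)$ and

$$\Phi_n(\beta)=\langle F(w_n),w_n-y_n(\beta)\rangle.$$

The monotonicity of $P_C$ shows that $\Phi_n$ is nondecreasing. By Lemma 2.1, $\langle w_n-\bar\beta F(w_n)-\bar y_n,x_n-\bar y_n\rangle\le0$. All these vectors are bounded and $w_n-x_n\to0$, so

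$$\|w_n-\bar y_n\|^2\le\bar\beta\,\Phi_n(\bar\beta)+o(1).\tag{3.6}$$

Let $n$ be so large that $M_n\ge\bar m$. If (3.1) fails at $\bar\beta$, then $\bar\beta\Phi_n(\bar\beta)\le\frac12\|w_n-\bar y_n\|^2$. If it holds, some $\beta_n\ge\bar\beta$ is accepted, and (3.2) gives

$$\Phi_n(\bar\beta)\le\Phi_n(\beta_n)\le\frac{\lambda}{\lambda-1}\,\frac{\|p_n\|\,\|F(y_n)\|}{t}=o(1).$$

In both cases, (3.6) yields $w_n-\bar y_n\to0$. Hence $x_n-P_C(I-\bar\beta F)x_n\to0$, and Lemmas 2.2 and 2.3 complete the proof. □

**Remark 3.1.** If $\theta_n\to0$, Theorem 3.1 applies for every $t<2\Lambda$. It therefore contains [4, Theorem 3.1] for all well-defined runs. It also removes summability, enlarges the range of $t$ to $(0,2\lambda)$ for consistent problems, and covers inconsistent problems with $S\ne\emptyset$ and $t<2$. For consistent problems, any $\theta<1$ becomes admissible once $\lambda\ge t/T(\theta)$, a choice that needs no knowledge of $\|A\|$. A larger $\lambda$ makes the line search stricter, so this is not a claim about speed.

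## 4. Divergent Examples

In this section, the inertia is constant: $\theta_n=\theta$.

**Theorem 4.1.** *Let $0<\theta<1$, $\gamma>0$, $\ell\in(0,1)$, $\lambda>1$, and $t>\lambda T(\theta)$. Put $v=t/(\lambda(1-\theta))$, and assume that*

$$(1-v)\Big(1+\frac{\lambda v}{\lambda-1}\Big)<\sqrt\ell.\tag{4.1}$$

*Then there are a consistent SFP in separable Hilbert spaces, with $C=H_1$, and initial points for which Algorithm 3.1 generates an unbounded sequence.*

In this example every line search terminates and $F(y_n)\ne0$, so it applies equally to the original method of [4].

We shall drive the iterates along a slowly expanding curve. Convexity forces the slope of $d$ to decay along the curve, which cannot continue forever because $\beta_n\le\gamma$. We therefore let the iterates overshoot into a steep region that the line search has not seen. There the process starts again on a larger scale.

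Put $\sigma=t/\lambda$ and $c=1-1/\lambda$. A *cut* is a function $\varphi=gh$, where $h$ is affine with unit gradient $a$, and the *slope* $g$ equals $(\lambda\gamma\ell^m)^{-1/2}$ for some integer $m\ge0$. If $\delta=h(w_n)>0$, a *step along* this cut is

$$y_n=w_n-\frac{\delta}{\lambda}a,\qquad x_{n+1}=w_n-\sigma\delta a.\tag{4.2}$$

The step does not depend on $g$. We call $w_n,y_n$ its *test points* and $\varphi$ its *active* cut. Note that $h(y_n)=c\delta>0$. With

$$\Delta_n=x_n-x_{n-1},\qquad\hat x_n=x_n+\frac{\theta}{1-\theta}\Delta_n=w_n+\frac{\theta^2}{1-\theta}\Delta_n,$$

the step becomes

$$\hat x_{n+1}=\hat x_n-v\delta a,\qquad\Delta_{n+1}=\theta\Delta_n-(1-\theta)v\delta a.\tag{4.3}$$

**Lemma 4.1.** *Let $\{\varphi_i\}_{i\ge1}$ be cuts on $H_1$ such that $\varphi_i(0)\le0$ and $\sum_i\langle\nabla\varphi_i,x\rangle^2\le B\|x\|^2$ for some $B$ and all $x$. Let $\{x_n\}$ be generated by steps along these cuts. Suppose that, for some $c_0\in(0,1)$, every other cut is at most $c_0$ times the active cut at each test point. Then $\{x_n\}$ is generated by Algorithm 3.1 on an SFP with $C=H_1$ and $0\in\Gamma$.*

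*Proof.* Fix $c_1\in(c_0,1)$. Let $H_2$ have an orthonormal basis $f_0,f_1,\dots$, and put $b_i=\sqrt{c_1}f_0+\sqrt{1-c_1}f_i$ for $i\ge1$. These are unit vectors with pairwise inner products $c_1$. Define

$$Ax=\frac1{\sqrt{1-c_1}}\sum_{i\ge1}\langle\nabla\varphi_i,x\rangle f_i,\qquad Q=\{q:\langle b_i,q\rangle+\varphi_i(0)\le0\ \text{ for all }i\}.$$

Then $A$ is bounded, $0\in Q$, and $\langle b_i,Ax\rangle+\varphi_i(0)=\varphi_i(x)$.

Suppose that $\varphi_i(x)>0$ and $\varphi_j(x)\le c_1\varphi_i(x)$ for all $j\ne i$. The projection $Ax-\varphi_i(x)b_i$ of $Ax$ onto the $i$th half-space then belongs to $Q$. Hence

$$F(x)=\varphi_i(x)\nabla\varphi_i.$$

Since the slopes are bounded and $c_0<c_1$, this formula holds near each test point, with $\varphi_i$ the active cut.

Let $g$ be the active slope at step $n$. As $C=H_1$, test (3.1) reads

$$\langle F(w_n-\beta F(w_n)),F(w_n)\rangle\ge c\|F(w_n)\|^2.$$

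The left side is nonincreasing in $\beta$. Near $\beta=1/(\lambda g^2)$ it equals $(1-\beta g^2)\|F(w_n)\|^2$. Thus the test holds exactly for $\beta\le1/(\lambda g^2)$. This value has the form $\gamma\ell^m$, so it is the accepted one, and the algorithm performs (4.2). □

After a finite run of steps, one can continue with $x_{n+1}=w_n$. We call the points $w_n$ of this continuation the *coasting points*.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, there are a Euclidean space $X$, orthonormal vectors $e,e'\in X$, finitely many cuts, a finite run along them, and constants $K>1$, $b\ge0$, $c_0\in[1/2,1)$, and $\xi,M,\bar\varphi>0$ with the following properties.*

*(a) The run starts with $\Delta=e$ and $w=\xi e$. It ends with $\langle e',\Delta\rangle=K$ and $\langle e',w\rangle=b+\xi K$. Every test point $x$ satisfies $\langle e',x\rangle\le b$.*

*(b) Every cut is nonpositive on the ray $\{-se:s\ge0\}$.*

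*(c) At each test point, the active cut is at least $\bar\varphi$, and every other cut is at most $c_0$ times the active cut.*

*(d) We have $|\langle e,x\rangle|\le M$ at all test and coasting points. If $x$ differs from a coasting point by a multiple of $e'$ and $|\langle e',x\rangle-b|\le MK$, then every cut is at most $K\bar\varphi/2$ at $x$.*

*Proof.* We first fix some constants. The inequality $t>\lambda T(\theta)$ allows us to choose $\mu\in(0,1/2)$ with

$$\frac1v\le\frac12+\frac{\theta^2}{1-\theta}-3\mu.\tag{4.4}$$

Condition (4.1) gives $(1-v)(1+v/c)<1$, that is, $\lambda v>1$. It also provides $\eta\in(0,1)$ such that

$$(1-(1-\eta)V)(1+V/c)\le(1-\eta)\sqrt\ell$$

at $V=v$. The left side is concave in $V$ and equals $1$ at $V=0$, so the inequality holds for all $V\ge v$. For such $V$, let $q(V)$ be the largest integer power of $\sqrt\ell$ not exceeding $(1-\eta)/(1+V/c)$. Then

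$$1-(1-\eta)V\le q(V)\le\frac{1-\eta}{1+V/c}.\tag{4.5}$$

Take $u$ and $\kappa$ from Lemma 2.4. Let $r>0$ minimize $\kappa'$, and put $\kappa_1=-\kappa'(r)>0$. Since $0\le\kappa\le1$ and $\kappa'(r)\neq0$, we have $0<\kappa(r)<1$.

**Step 1: turning the initial motion.** Choose $\xi_0\in(0,1-1/(\lambda v))$, with $\xi_0>\theta$ if $\sigma\ge1$. The latter is possible because $1/(\lambda v)=(1-\theta)/t$ and $t>1$ in that case. In $\mathbb R^2$, put

$$a_*=(1,0),\qquad e=(\cos\chi,\sin\chi),\qquad h_*(x)=\langle a_*,x-\xi_1e\rangle,\qquad\xi=\xi_0+\xi_1,$$

where $\xi_1>0$ and $\chi\in(0,\pi/2)$ will be chosen below. Start with $\Delta=e$ and $w=\xi e$, and take steps along $h_*$ as long as $h_*(w)>0$.

This process stops. If $\sigma\ge1$, the value of $h_*$ at the iterate passes from positive to nonpositive in one step, and then $h_*(w)<0$. If $\sigma<1$, the values $h_*(w_n)$ obey a linear recurrence with characteristic polynomial

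$$Z^2-(1-\sigma)(1+\theta)Z+(1-\sigma)\theta.$$

Its roots are nonreal because $\sigma>T(\theta)>(1-\theta)^2/(1+\theta)^2$. Hence these values cannot remain positive.

Shift the indices so that the process stops at $n=0$. In both cases, $h_*(w_0)\le0$ and $\langle a_*,\Delta_0\rangle<0$. Therefore $h_*(\hat x_0)=-\xi_2\cos\chi$, where $\xi_2>0$ is independent of $\xi_1$ and $\chi$. Moreover, the open first quadrant contains $x_{-1}$ if $\sigma\ge1$, and it contains $x_0$ if $\sigma<1$.

Fix $\xi_1<\xi_2$ so small that $\xi<1-1/(\lambda v)$. Then

$$\hat x_0=\Big((\xi_1-\xi_2)\cos\chi,\ \Big(\xi+\frac{\theta^2}{1-\theta}\Big)\sin\chi\Big)$$

lies in the open second quadrant. Its angle with $e$ tends to $\pi$ as $\chi\to0$ and to $0$ as $\chi\to\pi/2$. Choose $\chi$ so that this angle has cosine $\kappa(r)$. We can then embed the plane isometrically in $L^2(\mathbb R)$ with

$$e=u(-r),\qquad\hat x_0=Ru(0),\qquad R>0.$$

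On this plane, the functional $\langle u'(0),\cdot\rangle$ vanishes at $\hat x_0$ and equals $-\kappa_1$ at $e$. It is therefore negative on the open first quadrant and at $a_*$. Since $\Delta_0$ is a positive multiple of both $\hat x_0-x_0$ and $\hat x_0-x_{-1}$, we obtain

$$D:=\langle u'(0),\Delta_0\rangle>0,\qquad\langle u'(0),a_*\rangle<0.\tag{4.6}$$

Also $a_*=\alpha e-\alpha'u(0)$ with $\alpha,\alpha'>0$. Hence (2.2) gives, for $s\ge0$,

$$\langle a_*,u(s)\rangle=\alpha\kappa(s+r)-\alpha'\kappa(s)\le\kappa(s)\langle a_*,u(0)\rangle\le0.\tag{4.7}$$

**Step 2: following the curve.** Let $\varepsilon>0$ be small and put $\rho=1+\mu\varepsilon^2$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform in all indices. For $n\ge0$, prescribe

$$\hat x_n=R\rho^nu(n\varepsilon),\qquad\hat x_n-\hat x_{n+1}=L_na_n,\qquad\|a_n\|=1,\quad L_n>0.$$

By (4.3), this motion is produced by steps along

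$$h_n(x)=\langle a_n,x-w_n\rangle+\delta_n,\qquad\delta_n=L_n/v.$$

Taylor's formula and the identity $\|\hat x_n-L_na_n\|=\rho\|\hat x_n\|$ give

$$L_n=\rho^nL_0,\qquad L_0=R\varepsilon(1+O(\varepsilon)),\qquad a_n=-u'(n\varepsilon)+O(\varepsilon),$$

$$\|a_i-a_j\|=O(|i-j|\varepsilon),\qquad\langle a_n,\hat x_n\rangle=L_n\big(\tfrac12-\mu+O(\varepsilon)\big).$$

For small $\varepsilon$, we also have

$$\langle a_n,u(s)\rangle\le0\quad\text{for }s\ge(n+1)\varepsilon,\qquad\langle a_n,e\rangle\ge0.\tag{4.8}$$

The first inequality follows from the monotonicity of $\kappa$. The second follows from (2.2) and $\rho\kappa(r+\varepsilon)\le\kappa(r)$.

Solving (4.3) and using $\|L_ia_i-L_na_n\|=O((n-i)\varepsilon L_n)$ for $i<n$, we find

$$\begin{aligned}\Delta_n&=\theta^n\Delta_0-(1-\theta)\sum_{i=0}^{n-1}\theta^{n-1-i}L_ia_i\\&=\theta^n\Delta_0-(1-\theta^n)L_na_n+O(\varepsilon L_n).\end{aligned}\tag{4.9}$$

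Put $W_n=L_n+D\theta^{n+2}$ and $V_n=W_n/\delta_n\ge v$. Both $\theta^nL_n$ and $(n+1)\varepsilon\theta^n$ are $o(W_n)$, as one sees by treating $n\le\varepsilon^{-1/2}$ and $n>\varepsilon^{-1/2}$ separately. Consequently,

$$\|\Delta_n\|=O(W_n),\qquad-\langle a_n,\Delta_n\rangle=L_n+D\theta^n+o(W_n).$$

From (4.3), we have

$$w_{n+1}-w_n=\theta^2\Delta_n-(1-\theta^2)L_na_n.\tag{4.10}$$

Therefore

$$\|w_{n+1}-w_n\|=O(W_n),\qquad\langle a_n,w_n-w_{n+1}\rangle=(1+o(1))W_n.\tag{4.11}$$

Finally, (4.4) gives, for small $\varepsilon$,

$$\begin{aligned}h_n(0)&=\frac{L_n}{v}-\langle a_n,\hat x_n\rangle+\frac{\theta^2}{1-\theta}\langle a_n,\Delta_n\rangle\\&\le-2\mu W_n+o(W_n)\le-\mu L_n.\end{aligned}\tag{4.12}$$

Together with (4.8), $h_*(0)<0$, and $\langle a_*,e\rangle>0$, this proves (b).

**Step 3: comparing the cuts.** Put $\varphi_n=g_nh_n$, where $g_{n+1}=q(V_n)g_n$. The common positive factor of these slopes will be fixed in Step 4.

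Let $x=w_n-\tau\delta_na_n$, with $\tau\in\{0,1/\lambda\}$, be a test point of step $n\ge0$. For $j\ge0$ with $j\ne n$, write

$$k=|j-n|,\qquad\Sigma=\sum_iV_i,\qquad\Pi=\prod_iq(V_i),$$

where $\min\{j,n\}\le i<\max\{j,n\}$. We have $h_n(x)=(1-\tau)\delta_n$ and

$$h_j(x)=\delta_j+\langle a_j,w_n-w_j\rangle-\tau\delta_n\langle a_j,a_n\rangle.$$

Summing (4.11), and using $\Sigma\ge v$ and $\delta_i/\delta_n=\rho^{i-n}$, we obtain

$$\frac{h_j(x)}{\delta_n}=1-\tau\pm\Sigma+\big(o(1)+O(k\varepsilon)\big)\rho^k\Sigma,\tag{4.13}$$

with the plus sign when $j>n$. There are four cases, each for sufficiently small $\varepsilon$.

*Case 1: $j>n$.* By (4.5), $g_j/g_n=\Pi\le(1-\eta)^k/(1+\Sigma/c)$. Since $1-\tau\ge c$,

$$\frac{\varphi_j(x)}{\varphi_n(x)}\le(1-\eta)^k\big[1+(o(1)+O(k\varepsilon))\rho^k\big]\le1-\frac\eta2.$$

The last bound is uniform in $k$, because $(1-\eta)\rho$ stays bounded away from $1$.

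*Case 2: $j<n$ and $k\le\varepsilon^{-1/2}$.* By (4.5),

$$\Pi\ge1-\sum_i(1-q(V_i))\ge1-(1-\eta)\Sigma.$$

Hence (4.13) gives $h_j(x)/h_n(x)\le1-(1-\eta/2)\Sigma\le\Pi-\eta v/2$. As $g_j/g_n=1/\Pi\ge1$, it follows that $\varphi_j(x)/\varphi_n(x)\le1-\eta v/2$.

*Case 3: $j<n$ and $\varepsilon^{-1/2}<k\le\varepsilon^{-3/2}$.* Here $\theta^n=O(\varepsilon^2)$ and $\rho^k\le2$. By (4.9) and Taylor's formula,

$$x=R\rho^n\Big[u\Big(\Big(n+\frac\tau v-\frac{\theta^2}{1-\theta}\Big)\varepsilon\Big)+O(\varepsilon^2)\Big].$$

Thus (4.8) and (4.12) give $h_j(x)=h_j(0)+\langle a_j,x\rangle\le-\mu L_j+O(\varepsilon^2\rho^j)<0$.

*Case 4: $j<n$ and $k>\varepsilon^{-3/2}$.* Put $n'=j+\lfloor\varepsilon^{-3/2}\rfloor$. Since $\kappa$ has compact support, $a_j$ is orthogonal to $\hat x_i$ and $a_i$ for all $i\ge n'$. By (4.3), $\langle a_j,x\rangle=\theta^{n-n'}\langle a_j,w_{n'}\rangle$. So $h_j(x)$ is a convex combination of $h_j(0)$ and $h_j(w_{n'})$, both of which are negative.

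We must also check that $h_*(x)\le0$. For $n=0$, this follows from $h_*(w_0)\le0$ and from $\langle a_*,a_0\rangle>0$, which holds by (4.6). For $n\ge1$, compact support gives $\langle a_*,L_ia_i\rangle=O(\varepsilon)$ uniformly in $i$, and so $h_*(\hat x_n)-h_*(\hat x_0)=O(n\varepsilon)$. Also $h_*(\hat x_n)\le h_*(0)<0$ by (4.7). The first line of (4.9) now yields

$$\begin{aligned}h_*(x)&=h_*(\hat x_n)+\theta^n\big(h_*(w_0)-h_*(\hat x_0)\big)+O(\varepsilon)\\&\le(1-\theta^n)h_*(0)+O(\varepsilon)<0.\end{aligned}$$

Set $c_0=\max\{1-\eta/2,\,1-\eta v/2\}$.

**Step 4: ending the run.** Stop after step $N$, keep only $h_*,h_0,\dots,h_N$, and put $e'=u(N\varepsilon+r)$. Take $N$ so large that $\theta^N\le\varepsilon^2$ and $e'$ is orthogonal to the plane of Step 1. Let $X$ be the span of that plane, $e'$, and $a_0,\dots,a_N$.

For $0\le n\le N$, (4.8) and the choice of $r$ give

$$0\le-\langle e',a_n\rangle\le\kappa_1+O(\varepsilon),\qquad-\langle e',a_N\rangle=\kappa_1+O(\varepsilon).$$

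By (4.9) and (4.10), the numbers $\langle e',w_n\rangle$ start at $0$ and are nondecreasing. Moreover, both $K:=\langle e',\Delta_{N+1}\rangle$ and $\langle e',w_{N+1}-w_N\rangle$ have the form $(\kappa_1+O(\varepsilon))L_N$. Since $\xi<1-1/(\lambda v)$, every test point satisfies, for small $\varepsilon$,

$$\langle e',x\rangle\le\langle e',w_N\rangle+\frac{(\kappa_1+O(\varepsilon))L_N}{\lambda v}\le b:=\langle e',w_{N+1}\rangle-\xi K.$$

In particular $b\ge0$, and (a) holds.

Now fix $\varepsilon$ small enough for all the preceding estimates. Normalize the slopes by $g_N=(\lambda\gamma)^{-1/2}$, so that $g_0,\dots,g_N$ have the required form. Put $\bar\varphi=cg_N\delta_N$. The numbers $g_n\delta_n$ decrease, so Step 3 gives (c) at steps $0,\dots,N$, whatever slope is assigned to $h_*$. Since $h_*$ is positive at the finitely many test points of Step 1, a sufficiently large admissible slope $g_*$ gives (c) there too.

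It remains to choose $N$ for (d). The vectors $a_n$ are orthogonal to $e$ beyond an index independent of $N$. Hence $|\langle e,x\rangle|\le M$ at all test and coasting points, with $M$ independent of $N$.

The coasting points lie on the segment $[w_{N+1},\hat x_{N+1}]$. The function $h_*$ and the functions $h_j$ with $N-j>\varepsilon^{-3/2}$ are constant in the direction $e'$. They are nonpositive at $w_{N+1}$ by Step 3, and at $\hat x_{N+1}$ by (4.7), (4.8), and (4.12). Thus they are nonpositive at every point $x$ in the second assertion of (d).

For the remaining indices $j$, the ratios $g_j/g_N$ are bounded independently of $N$, because $V_i\to v$. The quantities $\rho^{-N}\|x\|$ are also bounded independently of $N$. By (4.12),

$$\varphi_j(x)\le g_j\|x\|\le M'\bar\varphi,$$

where $M'$ is independent of $N$. Since $K\to\infty$ as $N\to\infty$, we can choose $N$ with $K>\max\{1,2M'\}$. This proves (d). □

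*Proof of Theorem 4.1.* Take the objects of Lemma 4.2 and write $X=\mathbb Re\oplus Y\oplus\mathbb Re'$. Let

$$H_1=\bigoplus_{k\ge0}(\mathbb Re_k\oplus Y_k),$$

where the $e_k$ are unit vectors and the $Y_k$ are copies of $Y$. Let $J_k:X\to H_1$ be the linear isometry sending $e,Y,e'$ to $e_k,Y_k,e_{k+1}$. Define

$$U_0x=J_0^*x,\qquad U_kx=K^{-k}\big(J_k^*x-K^{k-1}b\,e\big)\quad(k\ge1).$$

The cuts of level $k$ are the functions $K^k\varphi\circ U_k$, where $\varphi$ ranges over the cuts of Lemma 4.2. Their slopes are unchanged, and they are nonpositive at $0$ by (b). Since $\sum_k\|J_k^*x\|^2\le2\|x\|^2$, they satisfy the summability condition of Lemma 4.1.

Start with $\Delta=e_0$ and $w=\xi e_0$, and perform the run of Lemma 4.2 successively at levels $0,1,2,\dots$. This is possible because, by (a), $U_{k+1}$ maps the final state of level $k$ to the initial state of that run.

Let $x$ be a test point of level $k$. By (c), its active cut is at least $K^k\bar\varphi$ and dominates the other cuts of level $k$ with the factor $c_0$. For $j>k$, property (a) shows that $U_jx$ lies on the ray in (b), so the cuts of level $j$ are nonpositive at $x$.

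For $j<k$, the steps after level $j$ act on $J_jX$ only in the direction $e_{j+1}$. Hence $U_jx$ differs from a coasting point by a multiple of $e'$. The $e$-coordinate of $U_{j+1}x$ is that of a test or coasting point, so

$$|\langle e',U_jx\rangle-b|=K|\langle e,U_{j+1}x\rangle|\le MK.$$

By (d), the cuts of level $j$ are at most $K^{j+1}\bar\varphi/2\le K^k\bar\varphi/2$ at $x$.

Lemma 4.1 therefore applies. At the start of level $k$, we have $\langle e_k,\Delta\rangle=K^k$, so the sequence is unbounded. □

**Corollary 4.1.** *Fix $\gamma>0$, $\lambda>1$, $t>0$, and constant inertia $\theta$. Call the algorithm universally convergent if it converges weakly to a solution for every consistent SFP in real Hilbert spaces and all initial points.*

*(i) For $\theta=0$ and any $\ell\in(0,1)$, it is universally convergent if and only if $t<2\lambda$.*

*(ii) For $0<\theta\le1/2$ and any $\ell\in(0,1)$, it is universally convergent if and only if $t\le\lambda T(\theta)$.*

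*(iii) For $1/2<\theta<1$ and $t>1-\theta$, the equivalence in (ii) holds for all $\ell$ sufficiently close to $1$.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity in (i), take $C=H_1=H_2=\mathbb R$, $Q=\{0\}$, and $A=(\lambda\gamma)^{-1/2}I$. Then $x_{n+1}=(1-t/\lambda)x_n$.

In (ii), the inequality $t>\lambda T(\theta)$ gives

$$v>\frac{2(1-\theta)}{1-\theta+2\theta^2}\ge1,$$

so (4.1) holds for every $\ell$. In (iii), we have $v>1/\lambda$, so the left side of (4.1) is less than $1$. Theorem 4.1 applies in both cases. □

**Remark 4.1.** The image restoration experiments in [4] use $\lambda=1.2$ and $t=1.9$. Then $v>1$ for every $\theta\in[0,1)$. With these values and constant inertia $\theta\in[0,1)$, the algorithm is universally convergent exactly when

$$\theta\le\frac{\sqrt{1121}-29}{28}\approx0.160.$$

## 5. Conclusions

For consistent problems, the assumptions $\sum\theta_n<\infty$ and $t<2$ can be replaced by $\theta_n\le\theta$ and $t\le\lambda T(\theta)$, where $0<\theta<1$. This condition is exact for $\theta\le1/2$, and for larger $\theta$ under (4.1).

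We have not decided the case in which $\theta>1/2$, $\lambda T(\theta)<t<\lambda(1-\theta)$, and (4.1) fails. The examples of Theorem 4.1 are infinite-dimensional, so a larger range may hold in a fixed finite dimension. We also do not claim that the bound for inconsistent problems is sharp.
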